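\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{df}[thm]{Definition}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\cV{\mathcal{V}}
\def\cW{\mathcal{W}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cZ{\mathcal{Z}}
\def\sm{\mathsf{m}}
\def\sw{\mathsf{w}}
\def\tH{\widetilde{H}}
\def\tom{\widetilde{\omega}}
\def\hO{\widehat{\mathcal{O}}_N}
\def\hrho{\widehat{\rho}_N}
\def\hv{\widehat{v}}
\def\hQ{\widehat{Q}}
\def\dbar{\overline{\partial}}
\def\bra{\langle}
\def\ket{\rangle}
\def\Tr{\mathop{\rm Tr}}
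\def\Re{\mathop{\rm Re}}
\def\Im{\mathop{\rm Im}}

\begin{document}

\title{\bf Fluctuating hydrodynamics of the eigenvector-overlaps of\\
the non-Hermitian matrix-valued Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the $N\times N$ complex non-Hermitian matrix-valued Brownian motion
started from deterministic matrices which are bounded in norm and converge
in $*$-moments. Let $\Theta(t)$ be the empirical measure of its eigenvalues
weighted by the diagonal eigenvector-overlaps. As a measure in space and
positive time, $\Theta$ converges to the profile $\cO$ which Burda et al.\
predicted from the inviscid Burgers equation. Our main theorem determines
the fluctuations in the bulk of the spectrum. After integration in time,
the deviation of $\Theta$ from the Burgers profile of the $N\times N$
initial matrix is of order $\sqrt{\log N}/N$. On this scale it converges to
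a space-time white noise of intensity $2\cO/(\pi\rho)$, where $\rho$ is the
eigenvalue density. This noise is independent of the Gaussian limit of the
bulk eigenvalue fluctuations, which we also identify. The key step is a law
of large numbers for the full overlap matrix: divided by $N\log N$, its
quadratic form on smooth functions supported in the bulk converges to a
weighted $\dbar$-energy.
\end{abstract}

\section{Introduction and Results}

The eigenvalues of the Hermitian matrix-valued Brownian motion (BM) form an
autonomous particle system, the \textit{Dyson BM}. Its empirical measure has
a deterministic limit, and its fluctuations solve the linearized equation
driven by a noise of order $1/N$ \cite{Spo98}. In the non-Hermitian case the
eigenvalues have no drift. They interact through their cross-variations,
which are the \textit{eigenvector-overlaps} of Chalker and Mehlig
\cite{CM98}. Esaki, Katori, and Yabuoku \cite{EKY} derived finite-$N$
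stochastic equations for the overlaps and for the regularized
Fuglede--Kadison (FK) determinant. These relate the empirical measure $\Xi$
of the eigenvalues to its overlap-weighted version $\Theta$. Their first open
problem is the limit of $(\Xi,\Theta)$ as $N\to\infty$ for general initial
matrices, including the conjecture of Burda et al.\ \cite{Burda14,Burda15}
that $\Theta$ is governed by the inviscid Burgers equation.

We prove this conjecture in time-integrated form, and we determine the joint
fluctuations of $\Xi$ and $\Theta$ in the bulk. The Hermitian picture does
not carry over. In the equation for $\Xi$, the martingale term and the drift
term both fluctuate on the scale $\sqrt{\log N}/N$, while $\Xi$ itself
fluctuates on the scale $1/N$.

\subsection{The process and the Burgers profile}

Let $M(0)=B$ be a deterministic $N\times N$ matrix. Let the entries of
$M(t)-B$ be independent complex BMs with
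$\bra dM_{jk},d\overline{M_{jk}}\ket_t=dt/N$, and let $(\cF_t)_{t\ge0}$ be
their filtration. Almost surely the eigenvalues $\Lambda_j(t)$ are distinct
for all $t>0$ \cite[Lemma A.9]{BD20}. Take right and left eigenvectors with
$\bm L_j^{\rm t}\bm R_k=\delta_{jk}$, and put
$\cO_{jk}=(\bm L_k^{\dagger}\bm L_j)(\bm R_k^{\dagger}\bm R_j)$.
As in \cite{EKY}, we define
\[
\Xi(t)=\frac1N\sum_{j}\delta_{\Lambda_j(t)},\qquad
\Theta(t)=\frac1{N^2}\sum_{j}\cO_{jj}(t)\,\delta_{\Lambda_j(t)} .
\]
We write $m$ for the Lebesgue measure on $\C$, $\partial$ and $\dbar$ for the
complex derivatives, $\tau=N^{-1}\Tr$, $\|\cdot\|$ for the operator norm, and
$\|\sm\|_2^2=\tau(\sm^\dagger\sm)$. For a function $g$ on $\C$, the matrix
$g(M):=\sum_jg(\Lambda_j)\bm R_j\bm L_j^{\rm t}$ satisfies
\begin{equation}
\|g(M)\|_2^2=\frac1N\sum_{j,k}g(\Lambda_j)\overline{g(\Lambda_k)}\,\cO_{jk}.
\label{eq:form}
\end{equation}
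The SDEs $d\Lambda_j=\bm L_j^{\rm t}\,dM\,\bm R_j$ of \cite{BD20,GW18} give,
for smooth real $f$ \cite[Section 4.5]{EKY},
\begin{equation}
N\,d\bra\Xi(t),f\ket
=2\Re\Tr\big[(\partial f)(M(t))\,dM(t)\big]
+N\bra\Theta(t),\partial\dbar f\ket\,dt .
\label{eq:SPDE}
\end{equation}

For a matrix $\sm$, a point $z\in\C$, and a \textit{height} $\eta>0$, put
$Y=\sm-z$ and
\[
H=(Y^\dagger Y+\eta^2)^{-1},\quad \tH=(YY^\dagger+\eta^2)^{-1},\quad
K=YH,\quad v=\eta\,\tau(H).
\]
When needed we show the arguments, as in $H(z,\eta;\sm)$. For $t>0$ define
\begin{equation}
L_t(Y)=\max_{\eta\ge0}\Big\{\log\det(Y^\dagger Y+\eta^2)-\frac{N\eta^2}{t}\Big\}.
\label{eq:HL}
\end{equation}
Up to the factor $2N$, this is the Hopf--Lax formula of \cite{Burda15},
\cite[Remark 2]{EKY} with the auxiliary variable set to zero.

\begin{df}
Let $\omega_N(t,z)=\inf\{\eta>0:t\,\tau(H(z,\eta;B))<1\}$, which is the
maximizer in \eqref{eq:HL} for $Y=B-z$. The Burgers profile and the
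associated density are
\begin{equation}
\hO(t,z)=\frac{\omega_N^2}{\pi t^2},\qquad
\hrho(t,z)=\frac1\pi\Big\{\omega_N^2\,\tau(H\tH)
+\frac{|\tau(H^2Y^\dagger)|^2}{\tau(H^2)}\Big\}.
\label{eq:profile}
\end{equation}
The second formula is evaluated at $(z,\omega_N;B)$ and is used only where
$\omega_N>0$.
\end{df}

The function $\hO$ is the one conjectured in \cite{Burda15},
\cite[Section 5 (1)]{EKY}. Differentiation of \eqref{eq:HL} gives
\begin{equation}
\partial_tL_t(B-z)=\pi N\hO,\qquad
\partial\dbar L_t(B-z)=\pi N\hrho\quad(\text{the latter where }\omega_N>0).
\label{eq:dL}
\end{equation}
The following is assumed in all our theorems.
\begin{description}
\item[(A)] The matrices $B=B_N$ satisfy $\sup_N\|B_N\|<\infty$ and converge in
$*$-moments to an element $\mathsf b$ of a tracial von Neumann algebra.
\end{description}
Every bounded sequence satisfies (A) along a subsequence, and $B$ need not be
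diagonalizable. The same formulas with $\mathsf b$ in place of $B$ define
$\omega_\infty$, $\cO$, and $\rho$. The \textit{bulk} is the open set
\[
\cB=\{(t,z)\in(0,\infty)\times\C:\cO(t,z)>0\}.
\]
Since $\tau(H)$ is strictly decreasing in $\eta$, we have $\hO\to\cO$
pointwise, and $\hO\le1/(\pi t)$. On compact subsets of $\cB$, $\hO\to\cO$ and
$\hrho\to\rho>0$ uniformly. There $\rho(t,\cdot)$ is the density of the Brown
measure which is the limit of $\Xi(t)$ \cite{Sni02,Zho21}.

\subsection{Fluctuations of the overlap-weighted point process}

For real $\phi\in C_{\rm c}^\infty(\cB)$ and $T>0$, write
$\phi_t=\phi(t,\cdot)$ and
\[
\cY_N(T,\phi)=\frac{N}{\sqrt{\log N}}\int_0^T
\Big\{\bra\Theta(t),\phi_t\ket-\int_\C\phi_t(z)\hO(t,z)\,m(dz)\Big\}dt .
\]
Our main result is the following.

\begin{thm}
\label{thm:main}
Assume {\rm (A)}. As $N\to\infty$, the finite-dimensional distributions and
the second moments of $\cY_N$ converge to those of
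\[
\cY(T,\phi)=\int_0^T\!\!\int_\C\phi(t,z)
\sqrt{\frac{2\,\cO(t,z)}{\pi\rho(t,z)}}\;W(dt,dz),
\]
where $W$ is a standard real white noise on $(0,\infty)\times\C$.
\end{thm}

For example, if $B=0$, then $\cB=\{|z|^2<t\}$ and $\cO/\rho=1-|z|^2/t$.
The law of large numbers needs no restriction to the bulk.

\begin{cor}
\label{cor:LLN}
Assume {\rm (A)}. For every $\phi\in C_{\rm c}((0,\infty)\times\C)$,
\[
\int_0^\infty\bra\Theta(t),\phi_t\ket\,dt\longrightarrow
\int_0^\infty\!\!\int_\C\phi\,\cO\,dm\,dt\quad\text{in }L^1(\P).
\]
\end{cor}
\noindent
(Both are proved in Section \ref{sec:pf_main}.) The conjecture in \cite{EKY}
is phrased as a convergence of paths. We make no claim about $\Theta$ without
the time integral.

\subsection{The overlap matrix and the eigenvalue fluctuations}

For $\phi\in C_{\rm c}^\infty(\cB)$ we put
\begin{equation}
f_t(\zeta)=\frac1\pi\int_\C\phi_t(z)\log|\zeta-z|^2m(dz),\qquad
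g_t(\zeta)=\partial f_t(\zeta)=\frac1\pi\int_\C\frac{\phi_t(z)}{\zeta-z}\,m(dz),
\label{eq:fg}
\end{equation}
so that $\dbar g_t=\phi_t$. Every smooth function with compact support in the
bulk at time $t$ can be written in either form. The next theorem identifies
the quadratic variation in \eqref{eq:SPDE}, and its proof takes up most of
the paper.

\begin{thm}
\label{thm:form}
Assume {\rm (A)}, and let $\phi\in C_{\rm c}^\infty(\cB)$ be complex-valued.
For large $N$ and all $t>0$,
\[
\E\,\bigg|\frac1{N\log N}\sum_{j,k}g_t(\Lambda_j(t))\overline{g_t(\Lambda_k(t))}\,
\cO_{jk}(t)-\frac1\pi\int_\C|\dbar g_t|^2\,\frac{\hO}{\hrho}\,dm\bigg|
\le\frac{C}{(\log N)^{1/8}} .
\]
\end{thm}
\noindent
(The proof is completed in Section \ref{sec:pf_form}.)

To describe the fluctuations of $\Xi$ we need two resolvents of the same
matrix. With primes referring to $(z',\eta';\sm)$, set
\begin{equation}
Q=\begin{pmatrix}Z&X_1\\ X_2&\overline Z\end{pmatrix},\quad
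Z=\tau(KK'^\dagger),\quad X_1=\eta\eta'\tau(HH'),\quad
X_2=\eta\eta'\tau(\tH\tH').
\label{eq:Q}
\end{equation}
Let $Q_\infty(t,z;t',z')$ be this matrix for $\sm=\mathsf b$,
$\eta=\omega_\infty(t,z)$, $\eta'=\omega_\infty(t',z')$. For real
$\phi\in C_{\rm c}^\infty(\cB)$, put
$\cX_N(t,\phi)=N\bra\Xi(t),f_t\ket-N\E\bra\Xi(t),f_t\ket$.

\begin{thm}
\label{thm:joint}
Assume {\rm (A)}. Then $(\cX_N,\cY_N)\to(\cX,\cY)$ in finite-dimensional
distributions, where $\cX$ is a centered Gaussian field, independent of
$\cY$, with
\[
\E[\cX(t,\phi)\cX(t',\phi')]=-\frac1{\pi^2}\iint\phi_t(z)\phi'_{t'}(z')
\log\det\big[I-(t\wedge t')Q_\infty(t,z;t',z')\big]m(dz)m(dz').
\]
\end{thm}
\noindent
(The proof is given in Section \ref{sec:pf_joint}.)

\medskip\noindent\textbf{Remark 1} \,
The closest earlier work is by Bourgade, Cipolloni, and Huang \cite{BCH}.
They obtained the space-time Gaussian limit of $\Xi$ for centered i.i.d.\
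initial matrices, including the edge and mesoscopic scales, extending
\cite{RV07,CES23}. They expected a version for deterministic initial data.
Theorem \ref{thm:joint} gives one in the bulk, and for $B=0$ our kernel is
theirs after a change of time and scale. For the stationary
Ornstein--Uhlenbeck process they also found the covariance
$c^2/(c|t-t'|+|z-z'|^2)^2$, $c=1-|z|^2$, of diagonal overlaps in disjoint
mesoscopic time intervals \cite[Corollary 2.11]{BCH}, by an argument which
needs equilibrium. Formally integrating this kernel down to the microscopic
scale reproduces the variance in Theorem \ref{thm:main} for $B=0$.
Microscopic two-time eigenvalue correlations of stationary ensembles are
studied in \cite{FL26,Fyo26}. At a fixed time, means and laws of individual
overlaps are treated in \cite{CM98,BD20,Fyo18,Osm24,Zha24}. In the Ginibre
ensemble $\cO_{jj}$ has infinite variance \cite{BD20,Fyo18}. To our knowledge,
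Theorem \ref{thm:main} is new even for $B=0$.

\medskip\noindent\textbf{Remark 2} \,
The factor $\log N$ collects equal contributions from all distances between
$N^{-1/2}$ and $1$. Estimates which lose a factor $N^\varepsilon$, or even
$\log N$, at the microscopic scale are therefore not enough. We use three
ingredients.
\begin{itemize}
\item The conditional expectation of the \textit{unregularized} resolvent is
an exact martingale, whose coefficients we bound for every matrix
(Lemma \ref{lem:Hess}).
\item A logistic differential inequality gives the decorrelation of singular
vectors with constants independent of $N$ (Proposition \ref{prop:decay}).
\item A fractional moment of the overlaps controls the scales below the
microscopic one (Lemma \ref{lem:pseudo}).
\end{itemize}
The method of characteristics is used as in \cite{HL19,CES24,BCH}.
Decorrelation bounds for i.i.d.\ matrices, with $N^\varepsilon$ losses, are
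found in \cite{CES23,CES24,CEX}.

\medskip
Section \ref{sec:prelim} contains deterministic and fixed-time formulas.
Section \ref{sec:SDE} analyzes the SDEs for one and two resolvents. The
theorems are proved in Section \ref{sec:proofs}, and open problems are listed
in Section \ref{sec:future}.

\section{Preliminaries}
\label{sec:prelim}

A \textit{bulk point} is a point of a fixed compact subset of $\cB$, which
contains a neighborhood of the supports of the test functions. We take $N$
large and write $\omega(t,z)=\omega_N(t,z)$, so that $\omega\ge c_0>0$ at bulk
points. Constants may depend on this set, on $c_0$, on $\sup\|B_N\|$, on the
test functions, and on the exponent $p$ of the norm $\|\cdot\|_{L^p}$ of
$L^p(\P)$. Statements involving $p$ hold for all $1\le p<\infty$.
We always write $r=|z-z'|$.

\subsection{Characteristics and a Riccati equation}

At bulk points $\tau(H)=1/t$ and hence $\tau(H^2)\ge t^{-2}$. By the implicit
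function theorem the derivatives of $\omega$ are bounded there. Also
$\hrho\asymp1$.

For $t\ge0$ and $\eta>0$, let $\omega=\omega(t,z,\eta)$ be the unique
positive solution of
\begin{equation}
t\,\tau(H(z,\omega;B))+\eta/\omega=1 ,
\label{eq:omega}
\end{equation}
and put $\hv=v(z,\omega;B)$. Then $\omega$ increases with $\eta$, and
$\omega(t,z)\le\omega\le\eta+\sqrt t$. The \textit{characteristic} through
$(t,z,\eta)$ is the line $\eta_u=\eta+(t-u)\hv$, $0\le u\le t$. Both $\omega$
and $\hv$ are constant along it. We call $(t,z,\eta)$ \textit{regular} if
$t,|z|,\eta\le C$ and $\omega\ge c_0$. In that case $\hv\asymp1$.

The characteristic \textit{ending at a bulk point} $(t,z)$ is
$\eta_u=(t-u)\hv$ with $\hv=\omega(t,z)/t$. Its points with $u<t$ are regular,
and $\hv^2=\pi\hO(t,z)$.

We use the matrix
\[
\cG=\begin{pmatrix}\eta&Y\\-Y^\dagger&\eta\end{pmatrix}^{-1}
=\begin{pmatrix}\eta\tH&-K\\K^\dagger&\eta H\end{pmatrix},\qquad
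\cG\cG^\dagger=\cG^\dagger\cG=\begin{pmatrix}\tH&0\\0&H\end{pmatrix}.
\]
Put $h=\tau(H)=\|K\|_2^2+\|\eta H\|_2^2$, $h'=\tau(H')$, $A=h+h'$, and
$X=X_1+X_2$. By the Cauchy--Schwarz inequality, the absolute row and column
sums of $Q$ are at most $\sqrt{hh'}$. Thus
\begin{equation}
\|Q\|\le\sqrt{hh'} .
\label{eq:Qbound}
\end{equation}
We compute $P:=\frac1{2N}\Tr(\cG-\cG')(\cG-\cG')^\dagger$ directly, and also
by the resolvent identity:
\begin{equation}
P=A-2\Re Z-X
=\frac{r^2}2\,\tau(H\tH'+\tH H')+\frac{(\eta-\eta')^2}2\,\tau(HH'+\tH\tH').
\label{eq:P}
\end{equation}

\begin{lem}
\label{lem:Ric}
Let $(t,z)$ and $(t,z')$ be bulk points. Let $Q_0$ be \eqref{eq:Q} for
$\sm=B$, $\eta=\omega(t,z)$, $\eta'=\omega(t,z')$. Put
$\hQ(u)=Q_0(I-uQ_0)^{-1}$, the solution of $d\hQ/du=\hQ^2$. Then
$\|\hQ(t-s)\|\le1/s$ for $0<s\le t$. If $r$ and $s/r^2$ are small enough, then
\[
\hQ_{11}(t-s)=\frac{\hO(t,z)}{\hrho(t,z)\,r^2}\,\big(1+O(r+s/r^2)\big).
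\]
\end{lem}

\begin{proof}
Here $h=h'=1/t$, so the first claim follows from \eqref{eq:Qbound}. We have
$\hQ_{11}(u)=(Z-u\det Q_0)/D(u)$ with $D(u)=\det(I-uQ_0)$. Put
$\omega=\omega(t,z)$, $\beta=\tau(H^2)$, $\kappa=\tau(H^2Y^\dagger)$, and
$\zeta=z'-z$. At $z'=z$ we have $X_1=X_2=\omega^2\beta$ and $Z+X_1=1/t$. Hence
the numerator at $u=t-s$ is $\omega^2\beta+O(r+s)$. By \eqref{eq:P},
\[
t^{-2}D(t)=|t^{-1}-Z|^2-X_1X_2
=\tfrac14P(P+2X)+(\Im Z)^2+\tfrac14(X_1-X_2)^2 .
\]
Differentiating $\tau(H)=1/t$ gives
$\omega(t,z')-\omega=\Re(\kappa\zeta)/(\omega\beta)+O(r^2)$. By \eqref{eq:P},
the first term on the right is then
$\omega^2\beta r^2\tau(H\tH)+(\Re\kappa\zeta)^2+O(r^3)$.

Next, $K'-K=-\zeta\omega^2\tH H+\overline\zeta K^2+(\eta'-\eta)\partial_\eta K+O(r^2)$.
Using $K^\dagger K=H-\omega^2H^2$ and $Y^\dagger\tH=HY^\dagger$, we obtain
$\Im Z=\Im(\kappa\zeta)+O(r^2)$.

Finally, $\tau(H^2)=\tau(\tH^2)$, and likewise at $z'$. Polarization
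therefore gives
\[
2(X_2-X_1)=\|\eta H-\eta'H'\|_2^2-\|\eta\tH-\eta'\tH'\|_2^2=O(r^2).
\]
Thus $D(t-s)=\pi t^2\beta\hrho\,r^2+O(r^3+s)$, which proves the lemma.
\end{proof}

\subsection{The Gaussian average of the logarithmic FK determinant}

Let $G$ have independent standard complex Gaussian entries. For $s>0$ define
\[
\Phi_s(Y)=\E\log\big|\det(Y+\sqrt{s/N}\,G)\big|^2,\qquad
J_s(Y)=\frac{\partial\Phi_s}{\partial\overline Y}
=\E\big[(Y+\sqrt{s/N}\,G)^{-1}\big]^\dagger .
\]
The function $\Phi_s$ is smooth, plurisubharmonic, and invariant under
$Y\mapsto UYV$ for unitary $U,V$. It solves the heat equation
$\partial_s\Phi_s=N^{-1}\sum_{a,b}\partial^2\Phi_s/\partial Y_{ab}\partial\overline{Y_{ab}}$.

We take two formulas from \cite{EKY}. For
$\ell=\log\det(Y^\dagger Y+\eta^2)$ with $Y=M(u)-z$ and a smooth height
$\eta=\eta_u$, the SPDE of \cite[Theorem 1.6]{EKY} reads
\begin{equation}
d\ell=2\Re\Tr(K^\dagger dM)+N(v^2+2\dot\eta v)\,du .
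\label{eq:ell}
\end{equation}
The second is the solution of the diffusion equation for the squared FK
determinant, valid for square matrices $Y$ of any size:
\begin{equation}
\E|\det(Y+G)|^2=\int_0^\infty e^{-x}\det(YY^\dagger+x)\,dx .
\label{eq:det2}
\end{equation}
It can be checked by taking $Y$ diagonal and expanding in minors.

\begin{lem}
\label{lem:HL}
For all $Y$, $s>0$, and $N\ge2$, we have $0\le\Phi_s(Y)-L_s(Y)\le C\log N$
with an absolute constant $C$.
\end{lem}

\begin{proof}
Use \eqref{eq:ell} with $\eta_u=\varepsilon+(s-u)\omega/s$, for any
$\omega\ge0$. The drift is at least $-N\omega^2/s^2$. Taking expectations and
letting $\varepsilon\downarrow0$ gives the lower bound. For the upper bound,
write $\det(YY^\dagger+sx/N)=\sum_{k\le N}c_kx^k$. Then $c_k\ge0$, and the
choice $x=k$ gives $c_kk^ke^{-k}\le e^{L_s}$. By Jensen's inequality and
\eqref{eq:det2}, $e^{\Phi_s}\le\sum_kc_kk!\le e(N+1)^{3/2}e^{L_s}$.
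\end{proof}

\begin{lem}
\label{lem:Hess}
Let $Y=\sum_a\sigma_a\bm u_a\bm v_a^\dagger$ be a singular value
decomposition, and let $\partial_{ab}$ be the complex derivative in the
direction $\bm u_a\bm v_b^\dagger$. Let $\eta>0$ satisfy $\eta^2\le s/N$ or
$s\,\tau(H)\ge4$, and put $\mu_a=(\sigma_a^2+\eta^2)^{-1/2}$.
\begin{description}
\item[\rm(i)] $J_s(Y)=\sum_a\sigma_a\alpha_a\bm u_a\bm v_a^\dagger$ with
$0\le\alpha_a\le4\mu_a^2$.
\item[\rm(ii)] The derivatives $\dbar_{ab}\partial_{cd}\Phi_s$ and
$\dbar_{ab}\dbar_{cd}\Phi_s$ vanish unless $\{a,b\}=\{c,d\}$, or $a=b$ and
$c=d$. Their moduli are at most $C(\mu_a\mu_b\mu_c\mu_d)^{1/2}$, with an
absolute constant $C$.
\item[\rm(iii)] $\partial_s\Phi_s(Y)\ge s^{-1}\exp(-N\sigma_{\min}^2/s)$.
\end{description}
\end{lem}

\begin{proof}
By scaling, invariance, and continuity, we may take $s=N$ and
$Y={\rm diag}(\sigma_a)$ with distinct $y_a=\sigma_a^2>0$. Write
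$\Phi=\Phi_N$. Invariance under conjugation by diagonal unitaries shows that
$J$ is diagonal. It also shows that the only nonzero second derivatives are
$\dbar_{ab}\partial_{ab}\Phi$, $\dbar_{ab}\dbar_{ba}\Phi$,
$\dbar_{aa}\partial_{cc}\Phi$, $\dbar_{aa}\dbar_{cc}\Phi$, and their
conjugates.

\textit{Step 1: one column.}
Fix $b$. Let $\nu$ be a unit vector orthogonal to all columns of $Y+G$ except
the $b$-th, and put $x_a=|\nu_a|^2$. Given these columns, $|\det(Y+G)|$ is a
constant multiple of $|\xi+\gamma|$. Here $\xi$ is the inner product of $\nu$
with the $b$-th column of $Y$, and $\gamma$ is standard Gaussian. The function
$\E\log|\xi+\gamma|^2$ has $\dbar$-derivative
$(1-e^{-|\xi|^2})/\overline\xi$ and $\partial\dbar$-derivative
$e^{-|\xi|^2}$. Therefore
\begin{equation}
\alpha_b=\E\,\frac{1-e^{-y_bx_b}}{y_b}\le\min\Big(\frac1{y_b},\E x_b\Big),
\qquad
\mathsf h_{ab}:=\dbar_{ab}\partial_{ab}\Phi=\E[x_ae^{-y_bx_b}] .
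\label{eq:column}
\end{equation}
In particular $\mathsf h_{bb}\le\alpha_b$. Also
$\sum_a\mathsf h_{ab}\ge e^{-y_b}$, which gives (iii).

\textit{Step 2: the law of $\nu$.}
Let $\mathsf d={\rm diag}(y_c\bm 1_{c\ne b})$. The line $[\nu]$ is the unique
solution in projective space of $N-1$ Gaussian equations. By the Kac--Rice
formula \cite[Chapter 6]{AW09}, its density is proportional to
$e^{-\nu^\dagger\mathsf d\nu}$ times the mean squared modulus of the
determinant of the other $N-1$ columns projected on $\nu^\perp$. These
projections are independent of the equations. By \eqref{eq:det2}, that mean
equals
\[
\int_0^\infty e^{-x}\det(\mathsf d+x)\,\nu^\dagger(\mathsf d+x)^{-1}\nu\,dx .
\]
Hence $(x_c)_c$ has a density on the simplex proportional to
\begin{equation}
\exp\Big(-\sum_{c\ne b}y_cx_c\Big)\sum_ck_cx_c,\qquad 0<k_c\le k_b .
\label{eq:simplex}
\end{equation}

\textit{Step 3: proof of {\rm(i)}.}
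We claim that $\E x_b\le3/\eta^2$. This is trivial if $\eta^2\le3$.
Otherwise $\sum_{c\ne b}(y_c+\eta^2)^{-1}\ge3$ by assumption. Multiply
\eqref{eq:simplex} by $\exp(-\eta^2\sum_cx_c)$, which is constant on the
simplex. We see that the law of $x_b$ is a mixture of densities on $[0,1]$
proportional to $x^je^{-\eta^2x}q(1-x)$ with $j\in\{0,1\}$. Here $q$ is the
density of a sum of independent exponential variables with rates $y_c+\eta^2$,
$c\ne b$, one of which may be repeated.

This sum has mean $\mathsf e\ge3$ and variance at most $\mathsf e/3$. The
density $q$ is log-concave. The mode of a unimodal law lies within $\sqrt3$
standard deviations of the mean \cite{JR51}, so the mode of $q$ is at least
$\mathsf e-\sqrt{\mathsf e}>1$. Thus $q(1-x)$ decreases on $[0,1]$, and
$\E x_b\le2/\eta^2$. The claim and \eqref{eq:column} give (i).

\textit{Step 4: proof of {\rm(ii)}.}
Let $y_b<y_a$ and $\mathsf k_{ab}=\dbar_{ab}\dbar_{ba}\Phi$. Differentiate the
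identity $J(UYV)=UJ(Y)V$ along left and right rotations in the $(a,b)$-plane.
This gives
\[
\mathsf h_{ab}\sigma_b-\mathsf k_{ab}\sigma_a=\sigma_b\alpha_b,\qquad
\mathsf h_{ab}\sigma_a-\mathsf k_{ab}\sigma_b=\sigma_a\alpha_a ,
\]
and the same equations for $\mathsf h_{ba}$, which thus equals
$\mathsf h_{ab}$. When $x_b>x_a$, the product of \eqref{eq:simplex} and
$e^{-y_bx_b}$ decreases if $x_a$ and $x_b$ are exchanged. Hence
$\mathsf h_{ab}\le\mathsf h_{bb}\le\alpha_b$, and the first equation gives
$\mathsf k_{ab}\le0$. Adding the two equations, we obtain
\[
|\mathsf h_{ab}|+|\mathsf k_{ab}|
=\frac{\sigma_a\alpha_a+\sigma_b\alpha_b}{\sigma_a+\sigma_b}\le8\mu_a\mu_b,
\]
since $\mu_a\le\mu_b$ and $\sigma_b\mu_b\le\sigma_a\mu_a$.

The matrix $(\dbar_{aa}\partial_{cc}\Phi)$ is positive semidefinite with
diagonal $\mathsf h_{aa}\le4\mu_a^2$, so its entries are bounded by
$4\mu_a\mu_c$. On diagonal matrices $\Phi$ depends only on the $|Y_{aa}|^2$.
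Hence
$\dbar_{aa}\dbar_{cc}\Phi=\dbar_{aa}\partial_{cc}\Phi-\delta_{ac}\alpha_a$,
which completes the proof.
\end{proof}

\subsection{Moments of the diagonal overlaps}

\begin{lem}
\label{lem:mom}
For $c\le t\le C$ we have $\E\sum_j\cO_{jj}(t)^{7/4}\le CN^{11/4}$. Moreover,
for every initial matrix and every $t>0$, the mean measure of $\Theta(t)$ has
the density $(\pi N)^{-1}\partial_t\Phi_t(B-z)$.
\end{lem}

\begin{proof}
Choose an eigenvalue $\lambda=\Lambda_j(t)$ uniformly at random, and use the
partial Schur decomposition
\[
M(t)=U\begin{pmatrix}\lambda&\bm w^\dagger\\0&M'\end{pmatrix}U^\dagger,
\]
whose Jacobian is $|\det(M'-\lambda)|^2$ \cite[Lemma 4.1]{MO}. Given
$(\lambda,U)$, the variables $\bm w$ and $M'$ are independent. The vector
$\bm w$ is Gaussian and $\|\bm w\|$ has bounded moments. The matrix $M'$ has a
Gaussian density multiplied by the Jacobian.

Take an orthonormal basis whose first vector is parallel to $\bm w$. Then
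\[
\cO_{jj}=1+\|\bm w^\dagger(M'-\lambda)^{-1}\|^2=1+\|\bm w\|^2/|\gamma|^2,
\]
where $\gamma$ is the component of the first column of $M'-\lambda$ normal to
the other columns. Given those columns, $\gamma$ has a density proportional to
$|\gamma|^2e^{-N|\gamma-\xi|^2/t}$ for some $\xi$. Hence
$\E|\gamma|^{-7/2}\le C(N/t)^{7/4}$, which proves the first claim.

Now apply \eqref{eq:SPDE} between two positive times, with $f$ the logarithmic
potential of some $\chi\in C_{\rm c}^\infty(\C)$ as in \eqref{eq:fg}. The other
two terms in \eqref{eq:SPDE} have integrable suprema, so the local martingale
has mean zero. Since $N\E\bra\Xi(t),f\ket=\pi^{-1}\int\chi\,\Phi_t(B-z)\,dm$,
the second claim holds for almost every $t$. Both sides are continuous in $t$
by dominated convergence, so it holds for every $t$.
\end{proof}

\section{SDEs for resolvents along characteristics}
\label{sec:SDE}

Along a characteristic we evaluate all quantities at $(z,\eta_u;M(u))$, and we
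put $\delta=v-\hv=v+\dot\eta$. For an $N\times N$ matrix $\sm$, let
$\mathsf E(\sm)=\left(\begin{smallmatrix}0&\sm\\-\sm^\dagger&0\end{smallmatrix}\right)$.
Since $\mathsf E(dM)\,\cG\,\mathsf E(dM)=-v\,du$, It\^o's formula gives
\begin{equation}
d\cG=-\cG\,\mathsf E(dM)\,\cG+\delta\,\partial_\eta\cG\,du .
\label{eq:dG}
\end{equation}

\subsection{One resolvent}

\begin{lem}
\label{lem:one}
If $(t,z,\eta)$ is regular and $\eta\ge c/N$, then
$\|v(z,\eta;M(t))-\hv\|_{L^p}\le C/(N\eta)$.
\end{lem}

\begin{proof}
We use a recursive moment estimate, as in \cite{HKR18}. Let $t>0$, and put
\[
\tom=\eta+tv,\qquad \cG_0=\cG(z,\tom;B),\qquad
\Upsilon=\tom\,\{v(z,\tom;B)-v\}.
\]
Regularity implies $t+\eta\ge c$, and hence $v\le C\tom$. Since
$\tom\,v(z,\tom;B)\le1$, we also have $v^2\le C\tom v\le C(1+|\Upsilon|)$.

We have $\cG_0-\cG=\cG_0\{\mathsf E(M(t)-B)-tv\}\cG$. Multiply by
$\tom\Upsilon^{2k-1}$, take the trace, and integrate by parts in the Gaussian
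entries. The derivative of $\cG$ cancels the term $tv$. What remains is
\[
\E\Upsilon^{2k}=\frac1{2N}\E\Tr\Big[F'(v)\,
\mathsf E\Big(\frac tN\frac{\partial v}{\partial\overline Y}\Big)\cG\Big],
\qquad F(v)=\Upsilon^{2k-1}\tom\,\cG_0 .
\]
Here $\partial v/\partial\overline Y=-\eta YH^2/N$,
$\|\eta YH^2\|_2^2\le v/\eta^3$, and $\Tr\cG\cG^\dagger=2Nv/\eta$. The
right-hand side is thus at most $C(N\eta)^{-2}\E[v\|F'(v)\|]$.

We have $\|\tom\cG_0\|\le1$, $\|\partial_v(\tom\cG_0)\|\le2t/\tom$, and
$|\partial_v\Upsilon|\le2t\,v(z,\tom;B)+2\tom$. Therefore
$v\|F'\|\le C_k(|\Upsilon|^{2k-1}+|\Upsilon|^{2k-2})$. H\"older's inequality
now gives $\|\Upsilon\|_{L^{2k}}\le C_k/(N\eta)$.

Comparison with \eqref{eq:omega} gives the identity
\[
\Upsilon=(\hv-v)\,\tom^2\Big\{t(\tom+\omega)\,
\tau\big(H(z,\tom;B)H(z,\omega;B)\big)+\frac\eta{\tom\omega}\Big\}.
\]
Hence $|v-\hv|\le C|\Upsilon|$ on the event $\tom\ge c_0/4$.

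Consider the heights $2^j\eta$, $j\ge0$, up to the first one which is at least
$c_0$. All of them are regular. Outside an event of probability
$C_p(N\eta)^{-p}$, $|\Upsilon|$ is below any given small constant at all of
them. At the largest height, $\tom\ge c_0$. Halving the height reduces $\tom$
by at most a factor $2$. Moreover, $\tom\ge c_0/4$ implies
$\tom\ge\omega-C|\Upsilon|\ge c_0/2$. By induction, $\tom\ge c_0/2$ at height
$\eta$. On the exceptional event we use $|v-\hv|\le C(1+|\Upsilon|)$.
\end{proof}

For a bulk point $(t,z)$ and $0<s\le t$, we write
\[
K_s(z)=K(z,s\hv;M(t-s)),\qquad J_s(z)=J_s(M(t-s)-z).
\]
Thus $J_s(z)^\dagger=\E[(M(t)-z)^{-1}\mid\cF_{t-s}]$.

\begin{lem}
\label{lem:logdet}
At a bulk point $(t,z)$,
\begin{gather}
|\Phi_t(B-z)-L_t(B-z)|\le C,\qquad
\big\|\log|\det(M(t)-z)|^2-L_t(B-z)\big\|_{L^p}\le C\sqrt{\log N},
\label{eq:logdet}\\
\int_{1/N}^t\E\|J_s(z)-K_s(z)\|_2^2\,ds\le C .
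\label{eq:JK}
\end{gather}
\end{lem}

\begin{proof}
Along the characteristic ending at $(t,z)$, the drift in \eqref{eq:ell} is
$N(\delta^2-\hv^2)$, and the initial value is $L_t(B-z)+Nt\hv^2$. By
Lemma \ref{lem:one}, $N\int_0^{t-1/N}\delta^2du$ is bounded in $L^p$.

During $[t-1/N,t]$ we keep the height $\eta=\hv/N$ fixed. By \eqref{eq:ell}
and Lemma \ref{lem:one}, the increment of $\ell$ over this interval is bounded
in $L^p$. At time $t$,
\[
0\le\ell-\log|\det Y|^2\le N\eta v\,\{1+\log(1+\eta^2/\sigma_{\min}^2)\}.
\]
This is bounded in $L^p$, since $\P(\sigma_{\min}(M(t)-z)<x/N)\le x^2/t$ by
\cite[Lemma 3.3]{BKMS}. Therefore
\[
\log|\det(M(t)-z)|^2=L_t(B-z)+\int_0^{t-1/N}2\Re\Tr(K_{t-u}^\dagger dM(u))
+O_{L^p}(1).
\]
The quadratic variation of the integral is at most $2\int(v/\eta_u)\,du$,
which is $O_{L^p}(\log N)$. This gives \eqref{eq:logdet}.

The left-hand side also equals
$\Phi_t(B-z)+\int_0^t2\Re\Tr(J_{t-u}^\dagger dM(u))$. We subtract the two
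expressions, and It\^o's isometry gives \eqref{eq:JK}.
\end{proof}

\subsection{Two resolvents}

Take two characteristics, at $z$ and at $z'$. For a smooth function $F$ of
$(\sm,\eta,\eta')$, put
\[
\cA F=\frac1N\sum_{j,k}\frac{\partial^2F}{\partial m_{jk}\partial\overline{m_{jk}}}
-v\,\partial_\eta F-v'\partial_{\eta'}F .
\]
Then $dF=\{\cA F+\delta\partial_\eta F+\delta'\partial_{\eta'}F\}du$ plus a
martingale differential. By \eqref{eq:dG}, the martingale parts of $dK$ and
$d(\eta H)$ are, respectively,
\[
\eta^2\tH\,dM\,H-K\,dM^\dagger K,\qquad
-\eta H\,dM^\dagger K-K^\dagger dM\,\eta H,
\]
and that of $d(\eta\tH)$ is analogous. We use
$dM\,\sm\,dM^\dagger=dM^\dagger\sm\,dM=\tau(\sm)du$ and obtain
\begin{equation}
\cA h=h^2,\qquad \cA Z=Z^2+X_1X_2,\qquad \cA X_i=2X_i\Re Z .
\label{eq:drift}
\end{equation}
In particular $\cA Q=Q^2$.

\begin{lem}
\label{lem:Qflow}
Along the characteristics ending at bulk points $(t,z)$ and $(t,z')$, for
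$1/N\le s\le t$,
\[
\E\|Q(t-s)-\hQ(t-s)\|\le\frac{C\log N}{Ns^2}.
\]
\end{lem}

\begin{proof}
We index time by $s=t-u$. Write $Q=Q_0+\int Q^2du+\mathcal R$. The martingale
part of $\mathcal R$ has quadratic variation rate at most $CA/(N^2s^4)$, and
its drift is at most $C(|\delta|+|\delta'|)A/s$. By Lemma \ref{lem:one},
$\|\mathcal R\|$ has $L^2$-norm at most $C/(Ns^2)$.

By \eqref{eq:Qbound} and Lemma \ref{lem:Ric},
$\|Q\|+\|\hQ\|\le(2+C|\delta|+C|\delta'|)/s$. Consider the event
$\int_s^t(|\delta|+|\delta'|)\,ds'/s'\le1$. On it, Gronwall's inequality gives
\[
\|Q-\hQ\|\le\|\mathcal R\|+C\int_s^t\Big(\frac{s'}s\Big)^2
\frac{1+|\delta|+|\delta'|}{s'}\,\|\mathcal R\|\,ds' ,
\]
whose mean has the stated size. The complementary event has probability at
most $C(Ns)^{-2}$. There we use that $\|Q-\hQ\|$ has $L^2$-norm at most $C/s$.
\end{proof}

The next proposition has no logarithmic loss. At a common height $\eta$, and
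for $\sm=M(t)$, define
\[
\cW_\eta(z,z')=\tau(H^{1/2}H'^{1/2})+\tau(\tH^{1/2}\tH'^{1/2}).
\]

\begin{prop}
\label{prop:decay}
If $(t,z)$ and $(t,z')$ are bulk points and $1/N\le\eta\le1$, then
\[
\|\cW_\eta(z,z')\|_{L^p}\le\frac C\eta\Big(1+\frac{r^2}\eta\Big)^{-3/4}.
\]
\end{prop}

\begin{proof}
Put $\varrho=r^2\wedge t\asymp r^2$ and $\varepsilon=1/100$. In Steps 1--3 we
bound $X=X(\eta,\eta')$ at time $t$ for $1/N\le\eta\le\eta'\le\varrho$.

We first record a general fact. If $Y$ is varied in a direction $\sm$, the
derivative of $H$ lies between $\pm2\|\sm\|H/\eta$, and the same holds for
$\tH$. Let $F$ be one of $A$, $X$, $P$. Each is a positive combination of
traces of one or two such matrices; for $P$ see \eqref{eq:P}. Hence the
gradient of $\log F$ has trace norm at most $C/(\eta\wedge\eta')$. Along two
characteristics we thus have $d\log F=(\cA F/F)\,du+dE_F$, where $E_F(0)=0$ and
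\begin{equation}
dE_F=(\delta\partial_\eta+\delta'\partial_{\eta'})\log F\,du
+d\cN_F-\tfrac12d\bra\cN_F\ket,\qquad
d\bra\cN_F\ket\le\frac{C\,du}{N(\eta_u\wedge\eta'_u)^2},
\label{eq:EF}
\end{equation}
with a martingale $\cN_F$.

\textit{Step 1: from time $0$ to time $t-\eta'$.}
We follow the characteristics ending at $(t,z)$ and $(t,z')$, with
$s=t-u\in[\eta',t]$. Their heights $s\hv$ and $s\hv'$ differ by at most $Crs$.
Fix a small constant $\varepsilon_1$. We work on the event that $v\le C$ at
$s=\varrho$, that
\[
\int_{\eta'}^t(|\delta|+|\delta'|)\Big(\frac1s+\frac1r\Big)ds\le\varepsilon_1,
\]
and that $|\cN_F|$ and $\bra\cN_F\ket$ stay below $\varepsilon_1$ for
$F=A,X,P$. Since $r\ge\sqrt{\eta'}$, Lemma \ref{lem:one} bounds the $L^p$-norm
of the integral by $C/(N\eta')$. Together with \eqref{eq:EF}, this shows that
the event fails with probability at most $C_p(N\eta')^{-p}$. On the event,
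$|E_A|+|E_X|\le C\varepsilon_1$.

Let $y=P/A$, $q=h^2+h'^2\ge A^2/2$, and $b=\Re Z+X/2=(1-y)A/2$. By
\eqref{eq:drift}, $\cA A=q$ and
\[
\cA b=\Re(Z^2)+X_1X_2+X\Re Z\le b^2 .
\]
Therefore $\cA P\ge q-2b^2\ge q\,y(2-y)$. With $E=E_P-E_A$, we obtain the
logistic inequality
\[
d\log y\ge\frac qA(1-y)\,du+dE .
\]
As long as $|E|\le\varepsilon$, it implies
\[
\frac d{du}\frac{e^E}y\le-\frac qA\Big(\frac{e^E}y-e^\varepsilon\Big),
\qquad \frac qA\ge\frac A2\ge\frac{1-C|\delta|-C|\delta'|}s .
\]
At $u=0$ we have $y\ge cr^2$ by \eqref{eq:P}. Hence, as long as
$|E|\le\varepsilon$,
\begin{equation}
1/y\le e^{2\varepsilon}+Cs/r^2 .
\label{eq:y}
\end{equation}
By \eqref{eq:P} and \eqref{eq:y},
\[
|\partial_\eta\log P|+|\partial_{\eta'}\log P|
\le\frac Cs+\frac{Cr}{sy}\le C\Big(\frac1s+\frac1r\Big).
\]
Thus $|E|\le C\varepsilon_1<\varepsilon$ if $\varepsilon_1$ is small enough.
By continuity, \eqref{eq:y} holds on the whole interval.

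It follows that
\[
\cA X/X=2\Re Z\le(1-y)A\le(3\varepsilon+Cs/r^2)A .
\]
At $s=\varrho$ we have $X\le2v/(\varrho\hv')\le C/r^2$. Integrating down to
$s=\eta'$ gives
\begin{equation}
X\le Cr^{-2}(r^2/\eta')^{6\varepsilon}.
\label{eq:X}
\end{equation}

\textit{Step 2: from time $t-\eta'$ to time $t$.}
If a height is changed by a factor $\lambda\ge1$, then $\eta H$ and $\eta\tH$
change by at most that factor. We may therefore switch to the characteristics
through $(t,z,\eta)$ and $(t,z',\eta')$. For $s\le\eta'$ their heights are
comparable to $\eta+s$ and $\eta'$. By \eqref{eq:Qbound},
\[
\cA X/X\le\frac{C(1+|\delta|+|\delta'|)}{\sqrt{(\eta+s)\eta'}}.
\]
The integral $\int_0^{\eta'}(|\delta|+|\delta'|)(\eta+s)^{-1}ds$ has
$L^p$-norm at most $C/(N\eta)$, and $\bra\cN_X\ket\le C/(N\eta)$. So $\log X$
increases by at most a constant, outside an event of probability
$C_p(N\eta)^{-p}$. Hence \eqref{eq:X} holds for $X(\eta,\eta')$ at time $t$,
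outside an event of that probability.

\textit{Step 3: moments.}
Let $k=\varrho/\eta$. Raise each of the two heights to $\eta k^{1/20}$ if it
is smaller. This changes $X$ by at most a factor $k^{1/10}$. Since
$N\eta\ge1$, the exceptional event for the new heights has probability at most
$C_pk^{-p}$ for every $p$. On it we use $X\le2v/\eta$. Therefore
$\|X(\eta,\eta')\|_{L^p}\le Cr^{-2}(r^2/\eta)^{1/5}$.

\textit{Step 4: summation.}
With $\eta_j=2^j\eta$, we have
$(\sigma^2+\eta^2)^{-1/2}\le C\sum_{j\ge0}\eta_j/(\sigma^2+\eta_j^2)$. Hence
$\cW_\eta\le C\sum_{i,j\ge0}X(\eta_i,\eta_j)$. We apply Step 3 when both
heights are at most $\varrho$. Otherwise we use
$\|X(\eta_i,\eta_j)\|_{L^p}\le C/(\eta_i\vee\eta_j)$, which follows from
Lemma \ref{lem:one} and $v\le1/\eta$. The sum is at most
\[
C(r^2+\eta)^{-1}(1+r^2/\eta)^{1/5}\log^2(2+r^2/\eta),
\]
which proves the proposition.
\end{proof}

\section{Proofs}
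\label{sec:proofs}

In Sections \ref{sec:pseudo}--\ref{sec:pf_form} we fix
$\phi\in C_{\rm c}^\infty(\cB)$ and a time $t$ with $\phi_t\not\equiv0$. All
integrals over $z$ and $z'$ are restricted to the support of $\phi_t$, and all
bounds are uniform in $t$. We fix a constant $s_0\in(0,1)$ such that $(t',z)$
is a bulk point whenever $|t'-t|\le s_0$ and $z$ is within $s_0$ of this
support.

\subsection{Area of the pseudospectrum}
\label{sec:pseudo}

Cover the support of $\phi_t$ by $O(N)$ grid squares $\Sigma$ of side
$N^{-1/2}$. The next lemma shows that very small singular values do not
persist over a whole square. The relation between pseudospectral area and
overlaps is exploited in \cite{BD20,BKMS}. Here we use it conditionally.

\begin{lem}
\label{lem:pseudo}
Let $|t'-t|\le1/N$. Put $\vartheta(z)=1+1/(N\sigma_{\min}(M(t')-z))$ and
$T_\Sigma=N\int_\Sigma\vartheta^{5/4}dm$. Then
$\sum_\Sigma\E T_\Sigma^2\le CN\sqrt{\log N}$.
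\end{lem}

\begin{proof}
For $0<x\le1$, put
\[
a_\Sigma(x)=N\,m\{z\in\Sigma:\sigma_{\min}(M(t')-z)\le x/N\}\le1 .
\]
Apply Lemmas \ref{lem:mom} and \ref{lem:Hess} (iii) to the process started
from $M(t')$ and run for the time $x^2/N$. This gives
\[
a_\Sigma(x)\le\pi e\,x^2\,
\E\Big[\sum_{j:\Lambda_j\in\Sigma}\cO_{jj}/N\,\Big|\,\cF_{t'}\Big],
\]
where the eigenvalues and overlaps are taken at time $t'+x^2/N$.

Let $n_\Sigma$ be the number of these eigenvalues in $\Sigma$. Take a smooth
bump function $\chi\ge\bm1_\Sigma$ on the scale $N^{-1/2}$. Then
$n_\Sigma\le\pi^{-1}\int\partial\dbar\chi\,\log|\det(M-z)|^2dm$. By
\eqref{eq:logdet} and \eqref{eq:dL}, $\|n_\Sigma\|_{L^p}\le C\sqrt{\log N}$.
We use $a_\Sigma^2\le a_\Sigma^{3/2}$, the inequalities of Jensen and
H\"older, and Lemma \ref{lem:mom}:
\begin{align*}
\sum_\Sigma\E a_\Sigma(x)^2
&\le Cx^3\,\E\sum_\Sigma n_\Sigma^{1/2}
\sum_{j:\Lambda_j\in\Sigma}(\cO_{jj}/N)^{3/2}\\
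&\le Cx^3\Big(\E\sum_j(\cO_{jj}/N)^{7/4}\Big)^{6/7}
\Big(\E\sum_\Sigma n_\Sigma^{9/2}\Big)^{1/7}
\le Cx^3N\sqrt{\log N}.
\end{align*}
Finally $T_\Sigma\le C+C\int_0^1a_\Sigma(x)x^{-9/4}dx$, and Minkowski's
inequality completes the proof.
\end{proof}

\subsection{Martingale expansion of the quadratic form}

Put $\Gamma_0=g_t(M(t))$, and for $0<s\le t$ put
\[
\Gamma_s=\E[\Gamma_0\mid\cF_{t-s}]=\frac1\pi\int\phi_t(z)J_s(z)^\dagger m(dz),
\qquad \cZ_s(z,z')=\tau(J_s(z)J_s(z')^\dagger).
\]
Then
\begin{equation}
\|\Gamma_s\|_2^2=\frac1{\pi^2}\iint\overline{\phi_t(z)}\phi_t(z')\,
\cZ_s(z,z')\,m(dz)m(dz').
\label{eq:Gamma}
\end{equation}
For fixed $N$, the function $J_s$ and its derivatives are bounded when $s$ is
bounded away from $0$. This justifies the uses of the stochastic Fubini
theorem below.

We apply Lemma \ref{lem:Hess} to $Y=M(t-s)-z$, for $s\le s_0$, with the
following choice of $\eta$. Fix $c_1\in(0,1)$ so small that $\hv\ge8c_1$ at
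all the triples $(t-s,z,c_1s)$. If $s\ge1/N$ and
$v(z,c_1s;M(t-s))\ge4c_1$, we take $\eta=c_1s$. In all other cases we take
$\eta=\sqrt{s/N}$. Then
$\mu_a\le\theta(z)\{\sigma_a^2+(s\vee N^{-1})^2\}^{-1/2}$, where
\begin{equation}
\|\theta(z)\|_{L^p}\le C\quad(s\ge1/N),\qquad
\theta(z)\le\min\{\vartheta(z),(Ns)^{-1/2}\}\quad(s<1/N).
\label{eq:theta}
\end{equation}
Indeed, for $s\ge1/N$ we have $\theta=1/c_1$ or $\theta=\sqrt{Ns}$, and the
latter has probability at most $C_p(Ns)^{-p}$ by Lemma \ref{lem:one}. In the
second bound $\vartheta$ is taken at time $t-s$.

Define an $N\times N$ matrix $\sw=\sw(z,z')$ and a number $\cV_s$ by
\[
\sw_{aa'}=\sqrt{\mu_a\mu'_{a'}}\,
\max\{|\bm u_a^\dagger\bm u'_{a'}|,|\bm v_a^\dagger\bm v'_{a'}|\},\qquad
\cV_s(z,z')=\frac1N\sum_{a,a'}\sw_{aa'}^2 .
\]
Then $\cV_s\le\theta(z)\theta(z')\cW_{s\vee1/N}$, with $\cW$ taken at time
$t-s$. By Proposition \ref{prop:decay},
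\begin{equation}
\|\cV_s(z,z')\|_{L^p}\le Cs^{-1}(1+r^2/s)^{-3/4},\qquad1/N\le s\le s_0 .
\label{eq:V}
\end{equation}

\begin{lem}
\label{lem:brackets}
Let $u=t-s$ with $0<s\le s_0$, and put
$d\cN(z,z')=\tau(dJ_s(z)J_s(z')^\dagger)$. As a process in $u$, $\cZ_s(z,z')$
has martingale part $\cN(z,z')+\overline{\cN(z',z)}$ and a drift bounded by
$C\cV_s(z,z')^2$. Moreover,
\[
\big|d\bra\cN(z_2,z_1),\overline{\cN(z_3,z_4)}\ket\big|
\le C\,\cV_s(z_1,z_2)\cV_s(z_2,z_3)\cV_s(z_3,z_4)\,du .
\]
\end{lem}

\begin{proof}
The process $J_s(z)$ is a martingale in $u$, and its coefficients are the
second derivatives in Lemma \ref{lem:Hess} (ii). The Hilbert--Schmidt inner
product of $\bm u_a\bm v_b^\dagger$ and $\bm u'_{a'}\bm v_{b'}'^\dagger$ has
modulus at most
\begin{equation}
\sw_{aa'}\sw_{bb'}\,(\mu_a\mu_b\mu'_{a'}\mu'_{b'})^{-1/2}.
\label{eq:basis}
\end{equation}
Hence the drift of $\cZ_s$ is bounded by
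$CN^{-2}\sum\sw_{aa'}\sw_{bb'}\sw_{cc'}\sw_{dd'}$. In this sum each of
$(a,b,c,d)$ and $(a',b',c',d')$ consists of two pairs of equal indices. The
sum is thus at most a constant times
$(\Tr\sw\sw^{\rm t})^2+\Tr(\sw\sw^{\rm t})^2\le2N^2\cV_s^2$.

By Lemma \ref{lem:Hess} (i) and \eqref{eq:basis},
$|\bm u_a^\dagger J_s(z')\bm v_b|\le C(\sw\sw^{\rm t})_{ab}(\mu_a\mu_b)^{-1/2}$.
So in $d\cN(z,z')$ the coefficients of $\bm u_c^\dagger dM\bm v_d$ and of its
conjugate are bounded by $CN^{-1}(\mu_c\mu_d)^{1/2}\mathsf p_{cd}$, where
\[
\mathsf p(z,z')=\sw\sw^{\rm t}+(\Tr\sw\sw^{\rm t})I,\qquad
\|\mathsf p(z,z')\|\le2N\cV_s(z,z').
\]
By \eqref{eq:basis} again, the rate of the cross-variation is at most
\[
CN^{-3}\Tr\big[\mathsf p(z_2,z_1)\,\sw(z_2,z_3)\,\mathsf p(z_3,z_4)\,
\sw(z_2,z_3)^{\rm t}\big],
\]
which gives the claim.
\end{proof}

\begin{prop}
\label{prop:Gamma}
We have $\E\|\Gamma_s\|_2^2\le C\log(2+1/s)$ for $1/N\le s\le t$, and
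\[
\E\|\Gamma_0-\Gamma_{1/N}\|_2^2\le C\sqrt{\log N}.
\]
\end{prop}

\begin{proof}
By \eqref{eq:Gamma} and Lemma \ref{lem:brackets}, for $0<s_1<s_2\le s_0$,
\begin{equation}
\E\|\Gamma_{s_1}-\Gamma_{s_2}\|_2^2\le C\int_{s_1}^{s_2}ds\iint
\E\cV_s(z,z')^2\,m(dz)m(dz').
\label{eq:incr}
\end{equation}
By Fatou's lemma this extends to $s_1=0$.

For $s\ge1/N$, the double integral is at most $C/s$ by \eqref{eq:V}.
Lemmas \ref{lem:Hess} (i) and \ref{lem:one} give
\begin{equation}
\E\|J_s(z)\|_2^2+\E\|K_s(z)\|_2^2\le C/s,\qquad1/N\le s\le s_0 .
\label{eq:J2}
\end{equation}
Hence $\E\|\Gamma_{s_0}\|_2^2\le C$. Since $\E\|\Gamma_s\|_2^2$ decreases in
$s$, the first claim follows.

For $s<1/N$, \eqref{eq:theta} gives
$\cV_s^2\le(Ns)^{-7/8}(\vartheta(z)\vartheta(z'))^{9/8}\cW_{1/N}^2$. We apply
H\"older's inequality with exponents $10/9$ and $10$, and use
Proposition \ref{prop:decay} and $T_\Sigma\ge1$. For any two squares,
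\[
\iint_{\Sigma\times\Sigma'}\E\cV_s^2\,dm\,dm\le
C(Ns)^{-7/8}\,\frac{\E T_\Sigma^2+\E T_{\Sigma'}^2}
{(1+N\,{\rm dist}(\Sigma,\Sigma')^2)^{3/2}} .
\]
By Lemma \ref{lem:pseudo}, the sum over $\Sigma$ and $\Sigma'$ is at most
$C(Ns)^{-7/8}N\sqrt{\log N}$. Integration over $0<s<1/N$ gives the second
claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:form}}
\label{sec:pf_form}

By \eqref{eq:form}, we have to evaluate $\|\Gamma_0\|_2^2$.
Proposition \ref{prop:Gamma} allows us to replace it by
$\|\Gamma_{1/N}\|_2^2$, with an error $O((\log N)^{3/4})$ in $L^1$. Put
\[
\Omega=(\log N)^{1/4},\qquad s(r)=\max\{r^2/\Omega,1/N\},
\]
so that $s(r)\le s_0$ for large $N$. All errors below are measured in $L^1$.

\textit{Step 1: going back in time.}
In \eqref{eq:Gamma} we replace $\cZ_{1/N}(z,z')$ by $\cZ_{s(r)}(z,z')$. The
difference is the sum of a drift term and a martingale term. By
Lemma \ref{lem:brackets} and \eqref{eq:V}, the drift term is at most
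\[
C\int_{1/N}^{s_0}ds\iint_{r^2\ge\Omega s}s^{-2}(1+r^2/s)^{-3/2}m(dz)m(dz')
\le C\Omega^{-1/2}\log N=C(\log N)^{7/8}.
\]
Since $\int\|\cV_s(z,z')\|_{L^3}\,m(dz')\le Cs^{-1/4}$,
Lemma \ref{lem:brackets} bounds the variance of the martingale term by
$C\int_0^{s_0}s^{-3/4}ds\le C$.

\textit{Step 2: short distances.}
By \eqref{eq:J2}, $\E|\cZ_s|\le C/s$. Thus the pairs with
$r^2\le\Omega(\log N)^2/N$ contribute $O(\Omega\log\log N)$. For the other
pairs $s=s(r)=r^2/\Omega$. In polar coordinates about $z$, the measure
$m(dz')$ is then $\Omega\,ds/2$ times the angular measure.

\textit{Step 3: from $J$ to the Riccati solution.}
Let $e_s(z)^2=\E\|J_s(z)-K_s(z)\|_2^2$. By \eqref{eq:J2},
\[
\E|\cZ_s(z,z')-Q_{11}(t-s)|\le Cs^{-1/2}\{e_s(z)+e_s(z')\}.
\]
By \eqref{eq:JK} and the Cauchy--Schwarz inequality, replacing $\cZ$ by
$Q_{11}$ costs $O(\Omega\sqrt{\log N})$. By Lemma \ref{lem:Qflow}, replacing
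$Q_{11}$ by $\hQ_{11}$ costs at most
\[
C\Omega\int_{(\log N)^2/N}^\infty\frac{\log N}{Ns^2}\,ds\le C .
\]

\textit{Step 4: the main term.}
We use Lemma \ref{lem:Ric}. For $r$ larger than a small constant,
$|\hQ_{11}|\le C\Omega$. For smaller $r$,
\[
\hQ_{11}=\frac{\hO}{\hrho\,r^2}\big(1+O(r+1/\Omega)\big).
\]
The integral of $\phi_t(z')r^{-2}$ over the remaining values of $z'$ is
$\pi\phi_t(z)\log N+O(\log\log N)$. Altogether,
\[
\E\,\Big|\|\Gamma_0\|_2^2-\frac{\log N}\pi\int|\phi_t|^2\frac{\hO}{\hrho}\,dm\Big|
\le C(\log N)^{7/8}.
\]
This proves Theorem \ref{thm:form}. \qed

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:LLN}}
\label{sec:pf_main}

For real $\phi\in C_{\rm c}^\infty(\cB)$, put
\[
\mathcal D_t(\phi)=\frac1\pi\int\phi_t(z)
\big\{\log|\det(M(t)-z)|^2-L_t(B-z)\big\}m(dz).
\]
Its mean is bounded by \eqref{eq:logdet}. Its centered part is
\begin{equation}
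\cX_N(t,\phi)=\int_0^t2\Re\Tr[\Gamma_{t-u}\,dM(u)],
\label{eq:Xrep}
\end{equation}
whose variance $2\int_0^t\E\|\Gamma_s\|_2^2ds$ is bounded by
Proposition \ref{prop:Gamma}. Thus $\|\mathcal D_t(\phi)\|_{L^2}\le C$
uniformly in $t$. The same holds for $\partial_t\phi$.

Apply \eqref{eq:SPDE} to the time-dependent function $f_t$, which vanishes
near $t=0$. Then subtract the deterministic identity obtained from
$\partial_tL_t=\pi N\hO$. This gives
\begin{equation}
\sqrt{\log N}\;\cY_N(T,\phi)=-\cM_T^\phi+\mathcal D_T(\phi)
-\int_0^T\mathcal D_t(\partial_t\phi)\,dt,
\label{eq:Y}
\end{equation}
where $\cM_T^\phi=\int_0^T2\Re\Tr[g_t(M(t))\,dM(t)]$. The last two terms in
\eqref{eq:Y} are bounded in $L^2$.

We have $d\bra\cM^\phi\ket_t=2\|g_t(M(t))\|_2^2dt$. By Theorem \ref{thm:form}
and polarization,
\[
\frac{\bra\cM^\phi,\cM^{\phi'}\ket_T}{\log N}\longrightarrow
\frac2\pi\int_0^T\!\!\int\phi\,\phi'\,\frac{\cO}{\rho}\,dm\,dt
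\quad\text{in }L^1 .
\]
This gives the convergence of second moments. Continuous local martingales
whose brackets converge in probability to deterministic continuous functions
converge to the Gaussian martingale with those brackets
\cite[Theorem 7.1.4]{EK86}. This proves Theorem \ref{thm:main}.

For the corollary, let $\phi\in C_{\rm c}^\infty((0,\infty)\times\C)$. By
Lemma \ref{lem:mom}, Lemma \ref{lem:HL}, and \eqref{eq:dL},
\[
\E\int\bra\Theta(t),\phi_t\ket dt
=-\frac1{\pi N}\iint\partial_t\phi\;\Phi_t(B-z)\,dm\,dt
=\iint\phi\,\hO\,dm\,dt+O\Big(\frac{\log N}N\Big).
\]
So the mean of the positive measure $\Theta(t)\,dt$ converges vaguely to
$\cO\,dm\,dt$, which is carried by the open set $\cB$.

Given $\phi\in C_{\rm c}((0,\infty)\times\C)$, choose
$\phi^0\in C_{\rm c}^\infty(\cB)$ such that $\iint|\phi-\phi^0|\cO\,dm\,dt$ is
small. Theorem \ref{thm:main} gives $L^2$-convergence for $\phi^0$. The
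convergence of the mean, applied to $|\phi-\phi^0|$, controls the remainder in
$L^1$. \qed

\subsection{Proof of Theorem \ref{thm:joint}}
\label{sec:pf_joint}

\textit{Step 1: $J$ and $K$ at macroscopic times.}
Fix $0<\varepsilon\le s_0$. We claim that
\begin{equation}
\E\|J_s(z)-K_s(z)\|_2^2\to0\quad
\text{uniformly in }z\text{ and }\varepsilon\le s\le t .
\label{eq:JKmacro}
\end{equation}
The process $J$ is a martingale. On this time interval, \eqref{eq:dG} and
Lemma \ref{lem:one} show that $K$ is a martingale up to a drift of order
$1/N$. It therefore suffices to take $s=\varepsilon$.

Let $y_a$ be the squared singular values of $M(t-s)-z$. Put $\eta=s\hv$ and
$\alpha_a^0=(y_a+\eta^2)^{-1}$. By plurisubharmonicity and invariance,
$\Phi_s$ is a convex function of $(\log y_a)_a$, with gradient
$(y_a\alpha_a)_a$. For small $\lambda>0$, put $y_a'=y_ae^{\lambda_a}$ with
$\lambda_a=\lambda\,{\rm sign}(\alpha_a-\alpha_a^0)$. Let $\omega'$ be the
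maximizer in \eqref{eq:HL} for $L_s(y')$.

The function $x\mapsto\{N^{-1}\sum_a(y_a'+x)^{-1}\}^{-1}$ has derivative at
least $1$. When $|\delta|\le\hv/2$, its value at $\eta^2$ is
$s+O(\lambda+|\delta|)$. Hence $|\omega'^2-\eta^2|\le C(\lambda+|\delta|)$. By
convexity and Lemma \ref{lem:HL},
\begin{align*}
\sum_a\lambda_ay_a\alpha_a
&\le\sum_a\log\frac{y_a'+\omega'^2}{y_a+\omega'^2}+C\log N\\
&\le\sum_a\lambda_ay_a\alpha_a^0+C_\varepsilon N\lambda(\lambda+|\delta|)+C\log N .
\end{align*}
Taking $\lambda=N^{-1/2}$, we see that $N^{-1}\sum_ay_a|\alpha_a-\alpha_a^0|$
tends to $0$ in probability. It is bounded by $1$, by \eqref{eq:column}. Since
$|\alpha_a-\alpha_a^0|\le C_\varepsilon\theta(z)^2$, \eqref{eq:JKmacro}
follows from \eqref{eq:theta}.

\textit{Step 2: the covariance.}
Put $\mathsf k(u)=\pi^{-1}\int\phi_t(z)K_{t-u}(z)^\dagger m(dz)$ and
\[
\cX_N^\varepsilon(t,\phi)=\int_0^{t-\varepsilon}2\Re\Tr[\mathsf k(u)\,dM(u)] .
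\]
By \eqref{eq:Xrep}, \eqref{eq:JKmacro}, and Proposition \ref{prop:Gamma},
\[
\limsup_{N\to\infty}\E|\cX_N-\cX_N^\varepsilon|^2
\le C\varepsilon\log(2+1/\varepsilon).
\]
For two such martingales, the rate of the cross-variation is
$\pi^{-2}\iint\phi_t\phi'_{t'}\Tr Q\,dm\,dm$. Here $Q$ is taken along the
characteristics ending at $(t,z)$ and $(t',z')$.

For $u\le t\wedge t'-\varepsilon$ the heights are at least $c\varepsilon$, and
$\|Q(0)\|\le(tt')^{-1/2}$. As in Lemma \ref{lem:Qflow}, but now with bounded
coefficients, Gronwall's inequality shows that $Q(u)$ converges in $L^1$ to
$Q_\infty(I-uQ_\infty)^{-1}$. The time integral of the trace of this limit is
$-\log\det(I-uQ_\infty)$.

By \eqref{eq:P}, this determinant is at least
$\{1-u(\Re Z+X/2)\}^2$, with $Z$ and $X$ taken from $Q_\infty$. That bound is
at least $cr^4$ if $t=t'$, and it is bounded away from zero if $t\ne t'$. So
the limit $\varepsilon\downarrow0$ may be taken under the integral over $z$
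and $z'$. This gives the stated covariance.

\textit{Step 3: independence.}
Let $\gamma(u)=g_u(M(u))$ be the integrand of a martingale $\cM^{\phi'}$. It
remains to show that $\int\tau(\gamma(u)\mathsf k(u)^\dagger)\,du$, taken over
a subinterval of $[0,t-\varepsilon]$, is $o(\sqrt{\log N})$ in $L^1$.

Fix a small $\lambda>0$. We have $\|\mathsf k(u)\|\le C_\varepsilon$. By
\eqref{eq:dG}, $\E\|\mathsf k(u)-\mathsf k(u-\lambda)\|_2^2\le C_\varepsilon\lambda$.
Also $\E\|\gamma(u)\|_2^2\le C\log N$. Replacing $\mathsf k(u)$ by
$\mathsf k(u-\lambda)$ thus costs $C_\varepsilon\sqrt{\lambda\log N}$. The
variables
\[
\tau\big(\{\gamma(u)-\E[\gamma(u)\mid\cF_{u-\lambda}]\}\,
\mathsf k(u-\lambda)^\dagger\big)
\]
are orthogonal at times more than $\lambda$ apart. Their time integral
therefore has $L^2$-norm at most $C_\varepsilon\sqrt{\lambda\log N}$. The
remaining term is at most $C_\varepsilon\sqrt{\log(2+1/\lambda)}$ by
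Proposition \ref{prop:Gamma}. We divide by $\sqrt{\log N}$, and let first
$N\to\infty$ and then $\lambda\downarrow0$.

Now apply the martingale central limit theorem jointly to finitely many of the
$\cX_N^\varepsilon$ and $\cM^{\phi'}/\sqrt{\log N}$. Their mixed brackets
vanish in the limit. Letting $\varepsilon\downarrow0$ and using \eqref{eq:Y}
completes the proof. \qed

\section{Future Problems}
\label{sec:future}

\begin{description}
\item[(1)] Theorems \ref{thm:main}, \ref{thm:form}, and \ref{thm:joint} are
restricted to the bulk. We expect them to extend across regular edges, where
$\cO/\rho$ vanishes. Times at which the topology of the spectrum changes need
a separate analysis.

\item[(2)] We have proved convergence of finite-dimensional distributions.
Convergence of $T\mapsto\cY_N(T,\phi)$ in the uniform topology would follow
from \eqref{eq:Y} and a bound
$\sup_T|\mathcal D_T(\phi)|=o(\sqrt{\log N})$.

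\item[(3)] The elliptic processes discussed in \cite[Section 5 (4)]{EKY}
interpolate between $M(t)$ and the Hermitian BM, for which the overlaps are
constant. It would be interesting to determine how the factor $\log N$
disappears along this interpolation, and to treat real and quaternion entries.
\end{description}

\begin{thebibliography}{99}
\small
\bibitem{AW09} J.-M. Aza\"is and M. Wschebor, \textit{Level Sets and Extrema of
Random Processes and Fields}, Wiley, 2009.
\bibitem{BKMS} J. Banks, A. Kulkarni, S. Mukherjee, and N. Srivastava, Gaussian
regularization of the pseudospectrum and Davies' conjecture, arXiv:1906.11819.
\bibitem{BCH} P. Bourgade, G. Cipolloni, and J. Huang, Fluctuations for
non-Hermitian dynamics, arXiv:2409.02902.
\bibitem{BD20} P. Bourgade and G. Dubach, The distribution of overlaps between
eigenvectors of Ginibre matrices, \textit{Probab. Theory Relat. Fields}
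\textbf{177} (2020) 397--464.
\bibitem{Burda14} Z. Burda, J. Grela, M. A. Nowak, W. Tarnowski, and
P. Warcho{\l}, Dysonian dynamics of the Ginibre ensemble, \textit{Phys. Rev.
Lett.} \textbf{113} (2014) 104102.
\bibitem{Burda15} Z. Burda, J. Grela, M. A. Nowak, W. Tarnowski, and
P. Warcho{\l}, Unveiling the significance of eigenvectors in diffusing
non-Hermitian matrices by identifying the underlying Burgers dynamics,
\textit{Nucl. Phys. B} \textbf{897} (2015) 421--447.
\bibitem{CM98} J. T. Chalker and B. Mehlig, Eigenvector statistics in
non-Hermitian random matrix ensembles, \textit{Phys. Rev. Lett.} \textbf{81}
(1998) 3367--3370.
\bibitem{CES23} G. Cipolloni, L. Erd\H{o}s, and D. Schr\"oder, Central limit
theorem for linear eigenvalue statistics of non-Hermitian random matrices,
arXiv:1912.04100.
\bibitem{CES24} G. Cipolloni, L. Erd\H{o}s, and D. Schr\"oder, Mesoscopic
central limit theorem for non-Hermitian random matrices, \textit{Probab. Theory
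Relat. Fields} \textbf{188} (2024) 1131--1182.
\bibitem{CEX} G. Cipolloni, L. Erd\H{o}s, and Y. Xu, Optimal decay of
eigenvector overlap for non-Hermitian random matrices, arXiv:2411.16572.
\bibitem{EKY} S. Esaki, M. Katori, and S. Yabuoku, Eigenvalues,
eigenvector-overlaps, and regularized Fuglede--Kadison determinant of the
non-Hermitian matrix-valued Brownian motion, arXiv:2306.00300.
\bibitem{EK86} S. N. Ethier and T. G. Kurtz, \textit{Markov Processes:
Characterization and Convergence}, Wiley, 1986.
\bibitem{Fyo18} Y. V. Fyodorov, On statistics of bi-orthogonal eigenvectors in
real and complex Ginibre ensembles, \textit{Commun. Math. Phys.} \textbf{363}
(2018) 579--603.
\bibitem{Fyo26} Y. V. Fyodorov, Microscopic parametric correlations and
spectral rigidity in the non-Hermitian threefold way, arXiv:2609.13434.
\bibitem{FL26} Y. V. Fyodorov and B. Lacroix-A-Chez-Toine, Parametric
correlations in non-Hermitian quantum chaos: random matrix approach,
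arXiv:2606.20824.
\bibitem{GW18} J. Grela and P. Warcho{\l}, Full Dysonian dynamics of the
complex Ginibre ensemble, arXiv:1804.09740.
\bibitem{HKR18} Y. He, A. Knowles, and R. Rosenthal, Isotropic self-consistent
equations for mean-field random matrices, \textit{Probab. Theory Relat. Fields}
\textbf{171} (2018) 203--249.
\bibitem{HL19} J. Huang and B. Landon, Rigidity and a mesoscopic central limit
theorem for Dyson Brownian motion for general $\beta$ and potentials,
\textit{Probab. Theory Relat. Fields} \textbf{175} (2019) 209--253.
\bibitem{JR51} N. L. Johnson and C. A. Rogers, The moment problem for unimodal
distributions, \textit{Ann. Math. Statist.} \textbf{22} (1951) 433--439.
\bibitem{MO} A. Maltsev and M. Osman, Bulk universality for complex
non-Hermitian matrices with independent and identically distributed entries,
arXiv:2310.11429.
\bibitem{Osm24} M. Osman, Universality for diagonal eigenvector overlaps of
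non-Hermitian random matrices, arXiv:2409.16144.
\bibitem{RV07} B. Rider and B. Vir\'ag, The noise in the circular law and the
Gaussian free field, \textit{Int. Math. Res. Not.} (2007) rnm006.
\bibitem{Sni02} P. \'Sniady, Random regularization of Brown spectral measure,
\textit{J. Funct. Anal.} \textbf{193} (2002) 291--313.
\bibitem{Spo98} H. Spohn, Dyson's model of interacting Brownian motions at
arbitrary coupling strength, \textit{Markov Process. Related Fields} \textbf{4}
(1998) 649--661.
\bibitem{Zha24} L. Zhang, Mean eigenvector self-overlap in deformed complex
Ginibre ensemble, arXiv:2407.09163.
\bibitem{Zho21} P. Zhong, Brown measure of the sum of an elliptic operator and
a free random variable in a finite von Neumann algebra, arXiv:2108.09844.
\end{thebibliography}

\end{document}
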